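\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sig}{\Sigma_2^p}

\title{Limits of proximity-based approximation for integer bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sankaranarayanan and Vatsalya bounded the additive error of \emph{relaxed foresight}, in which the leader of a bilevel program plans as if the follower's variables were continuous. We ask how much better a polynomial-time algorithm with an $NP$ oracle can do. All our hardness conclusions assume that the polynomial hierarchy does not collapse.

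In our main setting the follower minimizes a strictly convex quadratic over $\Z^n$. Its matrix has at most $k$ off-diagonal nonzeros per row and condition number at most $\kappa$, for a fixed integer $k\ge3$ and a fixed algebraic number $\kappa>1$. The leader's objective is linear, and its coefficients on the follower's variables have unit $\ell_1$ norm. The best possible error is then $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n^\alpha)$, according as $\kappa$ is below, at or above $\big(\frac{\sqrt{k-1}+1}{\sqrt{k-1}-1}\big)^2$. The exponent $\alpha<1/2$ is explicit, and relaxed foresight attains all three rates.

We also treat integer-linear followers whose objective is opposed to the leader's and has coefficients of absolute value at most one. With $m$ inequalities and integer entries bounded by $\delta\ge2$, the best possible error lies between $((\delta-1)\sqrt m)^{m-2m^\varepsilon}$ and $m^2(\delta\sqrt m)^{m-1}$. For knapsack interdiction with $m$ knapsack rows and arbitrary linear constraints on the leader, relaxed foresight has error at most $m$, and under the Unique Games Conjecture $(1-\varepsilon)m$ is unattainable. In both lower bounds $\varepsilon>0$ is any constant and $m$ is part of the input.
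\end{abstract}

\section{Introduction}
In a bilevel program a leader commits to a decision, and a follower answers with an optimal solution of a problem that depends on it. When the follower's variables are integer, the leader's problem is $\sig$-hard. Even an integer programming solver, used as an $NP$ oracle, is then unlikely to give an efficient exact method.

A common remedy is to let the leader optimize against the continuous relaxation of the follower. \citet{SV24} call this the \emph{relaxed foresight algorithm}. They bound its additive error through \emph{proximity}, the distance between the follower's continuous and integer optima. For a convex quadratic follower with a general matrix, their bound contains the flatness constant, which grows at least linearly in the dimension. For a linear follower, their bounds are linear in the largest subdeterminant, or proportional to $m(2m\delta+1)^m$. These are guarantees for one algorithm, and an algorithm that makes better use of the oracle need not be limited by proximity at all. We prove lower bounds that apply to every polynomial-time algorithm with the oracle.

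First, we consider the quadratic follower. If the matrix is diagonal, each variable is simply rounded. A leader who cares about one variable then loses at most a constant, however many other variables there are. For well-conditioned sparse matrices one might expect the same, because the influence of one variable on another decays exponentially with their distance. We show that this holds exactly up to a threshold in the condition number (Theorem~\ref{thm:main}). For example, let each variable interact with at most five others. The best possible error is bounded when $\kappa<9$, logarithmic when $\kappa=9$, and a power of $n$ when $\kappa>9$. For an arbitrary sparsity pattern and fixed $\kappa$, we determine the worst error of relaxed foresight up to a logarithmic factor (Theorem~\ref{thm:graph}).

Next, we consider the linear follower with an opposed objective. The base $2m\delta+1$ can be lowered to $\delta\sqrt m$ by a standard argument. We show that, for $\delta\ge2$ and growing $m$, an error of $((\delta-1)\sqrt m)^{m-2m^\varepsilon}$ is $\sig$-hard to beat (Theorem~\ref{thm:lin}). The proof constructs unimodular matrices whose inverses nearly reach Hadamard's bound. It also shows that the exponent of the subdeterminant in the other guarantee cannot be lowered.

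Finally, we turn to knapsack interdiction, where relaxed foresight is used in practice \citep{CCLW16}. With $m$ knapsack rows it loses at most the profit of $m$ items. Assuming the Unique Games Conjecture, a loss of $(1-\varepsilon)m$ items is $\sig$-hard to beat when $m$ is part of the input and the leader has general linear constraints (Theorem~\ref{thm:pack}).

\section{Literature Review}
\citet{CCLW14} prove that bilevel knapsack problems are $\sig$-hard, and \citet{SC26} study the complexity of general bilevel integer linear programs. \citet{SV24} prove hardness for the unconstrained quadratic follower. Their reduction uses a dense matrix and concerns exact solution. \citet{CWZ22} and \citet{Wen26} give multiplicative approximations for knapsack interdiction. We now review the work closest to each of our three results.

The quadratic proximity bound used by \citet{SV24} is due to \citet{San24}. Separable objectives are treated by \citet{GS90} and \citet{HS90}. Our upper bound for sparse matrices uses the polynomial approximation argument of \citet{DMS84} for the decay of an inverse matrix. The competition between such decay and the exponential growth of a tree is classical in harmonic analysis \citep{FP83}. What we add is its consequence for integer minimizers, and the constructions that make it a barrier for all algorithms.

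For linear programs, the proximity theorems of \citet{CGST86} and \citet{EW18} have been sharpened by \citet{LPSX20}, \citet{AAJO26} and \citet{KX26}, among others. \citet{BJL21} give examples with proximity $\delta^{\Theta(m)}$, and \citet{BMS24} give nearly tight bounds for Graver elements. These results concern distances, and they do not restrict algorithms with an oracle. Our matrices build on the idea of \citet{Has94} and \citet{AV97}, who obtain growth $m^{m/2}2^{-O(m)}$ from $\pm1$ entries by chaining the subsets of a set of size $\log_2m$. We need this growth and the factor $\delta^m$ from the same rows. \citet{Fin26} studies large inverses of unimodular matrices in small dimensions.

Rounding down a vertex of an $m$-row knapsack relaxation loses at most $m$ items, a fact used by \citet{FC84}. Recent lower bounds for this problem concern multiplicative error and running time \citep{DKM24}. For additive error, encoding independent set with one row per vertex and applying \citet{KR08} gives hardness $(1/2-\varepsilon)m$ for the single-level problem, under the Unique Games Conjecture. To reach $(1-\varepsilon)m$ we encode induced acyclic subgraphs and use a theorem of \citet{Sve13}.

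\section{Problem Formulation}
The leader chooses $x$ from the set $X$ of integer points of a rational polytope. The leader minimizes $h^\top x+d^\top y$, where $y\in\Z^n$ is the follower's response. We study the two followers of \citet{SV24}:
\begin{align}
y&\in\arg\min_{y\in\Z^n}\ \tfrac12y^\top Qy+(Cx+c)^\top y, \tag{Quad}\label{quad}\\
y&\in\arg\max_{y\in\Z^n}\ \{d^\top y: Dy\le b(x)\}. \tag{Lin}\label{lin}
\end{align}
Here $Q$ is symmetric positive definite, $D$ is an integer matrix, and $b$ is affine with integer coefficients. Problem \eqref{lin} is assumed feasible and bounded for each $x\in X$.

Write $f(x)$ for the leader's value at $x$, and $f^\star=\min_Xf$. The \emph{error} of $x$ is $f(x)-f^\star$. Our results hold whether the follower breaks ties optimistically or pessimistically.

\begin{definition}[Relaxed foresight]
Let $\hat f(x)$ be the leader's value when the follower optimizes over $\R^n$. Relaxed foresight returns a minimizer $x^\dagger$ of $\hat f$ over $X$.
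\end{definition}

All our reductions start from a 3-CNF formula $\varphi(\xi,v)$ with three distinct variables in each clause. Call an assignment $\xi$ \emph{winning} if $\varphi(\xi,\cdot)$ is unsatisfiable.

\begin{proposition}[\citealp{Sto76,Wra76}]
Deciding whether a winning assignment exists is $\sig$-complete.
\end{proposition}

\begin{definition}[Hard to beat]\label{def:hard}
Let $\gamma>0$ be a function of the instance. Error $\gamma$ is \emph{$\sig$-hard to beat} on a class of instances if a polynomial-time reduction maps each $\varphi$ to an instance in the class and a number $\tau$ with the following properties.
\begin{enumerate}
\item Each $x\in X$ contains an assignment $\xi$ among its coordinates, and every assignment occurs.
\item If $\xi$ is winning then $f(x)\le\tau$. Otherwise $f(x)\ge\tau+\gamma$.
\end{enumerate}
\end{definition}

On such instances, an algorithm with error below $\gamma$ returns a winning assignment whenever there is one. One oracle call checks its output. So no polynomial-time algorithm with an $NP$ oracle has error below $\gamma$, unless $\sig=P^{NP}$ and the polynomial hierarchy collapses.

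\section{Follower with a sparse convex quadratic objective}
The \emph{graph} of $Q$ joins distinct indices $i,j$ when $Q_{ij}\ne0$. Let $\mathcal Q(k,\kappa)$ be the class of positive definite matrices with condition number at most $\kappa$ whose graph has maximum degree at most $k$.

\begin{definition}[Proximity]
The number $\pi_\infty(Q)$ is the largest $\ell_\infty$ distance, over all linear terms, between the continuous minimizer and an integer minimizer of a quadratic with Hessian $Q$. Equivalently, it is the largest $\norm w_\infty$ on the Voronoi cell
\[
V(Q)=\{w\in\R^n: 2y^\top Qw\le y^\top Qy\ \text{ for all }y\in\Z^n\}.
\]
\end{definition}

For $k\ge3$ and $\kappa>1$, put
\[
\beta=k-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta=q\sqrt\beta,\qquad
\kappa_k=\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2 .
\]
Then $\theta-1$ has the sign of $\kappa-\kappa_k$. For $n\ge2$ define
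\[
\Phi(n)=\begin{cases}1&\text{if }\kappa<\kappa_k,\\ \log n&\text{if }\kappa=\kappa_k,\\ n^\alpha&\text{if }\kappa>\kappa_k,\end{cases}
\qquad\text{where}\quad \alpha=\frac{\log\theta}{\log\beta}=\frac12-\frac{\log(1/q)}{\log(k-1)} .
\]

\begin{theorem}\label{thm:main}
Fix an integer $k\ge3$ and a number $\kappa>1$. The following hold, with constants that depend only on $k$ and $\kappa$.
\begin{enumerate}
\item[(i)] If $\kappa$ is algebraic, there is $c_0>0$ such that error $c_0\Phi(n)$ is $\sig$-hard to beat for \eqref{quad} with $Q\in\mathcal Q(k,\kappa)$. This holds even if $X$ is a full binary cube, $h=0$, and $d$ is a coordinate unit vector.
\item[(ii)] Relaxed foresight has error $O(\norm d_1\Phi(n))$ for \eqref{quad} with $Q\in\mathcal Q(k,\kappa)$.
\item[(iii)] The supremum of $\pi_\infty(Q)$ over $n\times n$ matrices in $\mathcal Q(k,\kappa)$ is $\Theta(\Phi(n))$.
\end{enumerate}
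\end{theorem}

We take $\kappa$ algebraic only so that $\lfloor\theta z\rfloor$ can be computed in polynomial time for integer $z$. This covers $\kappa_k$ and every rational number.

\subsection{Complexity}
We first build a sparse quadratic with two integer minimizers that are far apart in one coordinate. We then let a hard problem decide between them. One observation controls all the condition numbers.

\begin{lemma}\label{lem:spec}
Suppose $P^\top P=\sigma^2I$ and $\norm R_2\le q\sigma$, where $\sigma>0$. Then the eigenvalues of $(P-R)^\top(P-R)$ lie in $[\sigma^2(1-q)^2,\sigma^2(1+q)^2]$. In particular its condition number is at most $\kappa$.
\end{lemma}
\begin{proof}
By the triangle inequality, $\norm{(P-R)y}_2$ lies between $\sigma(1-q)\norm y_2$ and $\sigma(1+q)\norm y_2$. Also $(1+q)/(1-q)=\sqrt\kappa$.
\end{proof}

Suppose $\theta\ge1$. Define integers by
\[
z_1=1,\qquad z_{\ell+1}=\max\{z_\ell+1,\lfloor\theta z_\ell\rfloor\}.
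\]
Take the complete $\beta$-ary tree with its leaves on level $1$ and its root $o$ on level $L$. Give each vertex a variable. Let $T_L(y)$ be the sum of the term $\beta y_u(y_u-1)$ for each leaf $u$ and the term
\[
\begin{cases}
(y_u-y_j)(y_u-y_j-1)&\text{if }z_{\ell+1}=z_\ell+1,\\[2pt]
\big(y_u-\frac{z_{\ell+1}}{z_\ell}\,y_j\big)^2&\text{otherwise}
\end{cases}
\]
for each vertex $j$ on a level $\ell<L$ with parent $u$.

\begin{lemma}\label{lem:tree}
For $\theta\ge1$ the function $T_L$ has the following properties.
\begin{enumerate}
\item[(a)] It is nonnegative at integer points. It vanishes at $0$, and at the vector that equals $z_\ell$ on each level $\ell$.
\item[(b)] Its quadratic part is $\norm{(P-R)y}_2^2$, where $P^\top P=\beta I$. The matrix $R$ has entries in $[0,\theta]$, at most one nonzero in each row and column, and a zero column at the root.
\item[(c)] $z_L=\Omega(\Phi(2\beta^L))$.
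\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each term is a square or a positive multiple of a product of consecutive integers. Each vanishes at both vectors.

(b) Use one row for each term. A leaf contributes the entry $\sqrt\beta$ to $P$. An edge contributes the entry $1$ to $P$, in the parent's column. It contributes to $R$, in the child's column, either $1$ or $\lfloor\theta z_\ell\rfloor/z_\ell$. Both are at most $\theta$. Each inner vertex is a parent $\beta$ times, and each vertex other than the root is a child once.

(c) If $\theta=1$, then $z_L=L$. If $\theta>1$, put $g=1/(\theta-1)$. From $z_{\ell+1}\ge\theta z_\ell-1$ we get $z_{\ell+1}-g\ge\theta(z_\ell-g)$. Since $z_\ell\ge\ell$, we have $z_{\ell_0}-g\ge1$ at $\ell_0=\lceil g\rceil+1$. Hence $z_L\ge\theta^{L-\ell_0}$ for all $L$. Finally, $\Phi(2\beta^L)=2^\alpha\theta^L$.
\end{proof}

\begin{example}
Take $k=5$ and $\kappa=9$, so that $\theta=1$. Then $T_L$ only asks that each leaf be $0$ or $1$, and that each parent exceed each of its four children by $0$ or $1$. Its quadratic part has eigenvalues in $[1,9]$. Yet the root takes both values $0$ and $L$ at integer minimizers.
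\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The leader's vector is $x=\xi$. We first assume $\theta\ge1$.

\paragraph{Encoding the formula.}
Introduce a switch variable $s$. Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by
\[
(\lambda_1\vee\lambda_2\vee a)\wedge(\neg a\vee\lambda_3\vee\neg s),
\]
with a new variable $a$ for that clause. For each $\xi$, the new formula is satisfiable with $s=0$. It is satisfiable with $s=1$ exactly when $\xi$ is not winning.

For each variable outside $\xi$, give the follower one copy per occurrence, and arrange the copies in a path. Extend the path of $s$ by one more copy, called $t$. Give the follower also three selectors for each clause, one per literal. Call the copies and selectors \emph{core variables}, and let $N$ be their number. Let $\Psi$ be the sum of these terms:
\begin{itemize}
\item $(u-u')^2$ for consecutive copies $u,u'$ on a path;
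\item $(u_1+u_2+u_3-1)^2$ for the three selectors of a clause;
\item $(\lambda-u)(\lambda-u-1)$ for each selector $u$, where $\lambda$ is the value of its literal, written as an affine function of the relevant copy or of $x$.
\end{itemize}
At integer points $\Psi$ is a nonnegative integer. At binary points it vanishes exactly when all copies of each variable agree and each clause selects one literal, which is true.

\paragraph{Defining the instance.}
Let $L$ be least with $\beta^L\ge N$. Fix a rational $\eta$ with $0<\eta\le\min\{1,\theta^2/9\}$. The follower minimizes
\begin{equation}\label{eq:F}
F=T_L(y)+\Big(t-\frac{y_o}{z_L}\Big)^2+(\beta-1)t(t-1)+\beta\!\!\sum_{\text{core }u\ne t}\!\!u(u-1)+\eta\Psi-\frac\eta2\,t
\end{equation}
over the tree and core variables. The leader minimizes $y_o$. Apart from terms in $x$ alone, $F$ has the form required in \eqref{quad}. The number of follower variables is $n\le2\beta^L\le2\beta N$, and the construction takes polynomial time.

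\paragraph{Claim 1. The Hessian of $F$ lies in $\mathcal Q(k,\kappa)$.}
Tree variables have at most $\beta+1=k$ neighbours. Core variables have at most three.

Extend the matrices of Lemma~\ref{lem:tree}(b) as follows. The second term of \eqref{eq:F} adds a row with entry $1$ in $P$ at $t$ and entry $1/z_L$ in $R$ at the root. The third and fourth terms add rows with a single entry in $P$, equal to $\sqrt{\beta-1}$ or $\sqrt\beta$. We still have $P^\top P=\beta I$.

The quadratic part of $\Psi$ is $\norm{Mu}_2^2$, where $u$ is the vector of core variables. The matrix $M$ has entries $0,\pm1$ and at most three nonzeros in each row and column, so $\norm M_2\le3$. Append the rows of $\sqrt\eta M$ to $R$, and zero rows to $P$. This block shares no row or column with the other nonzeros of $R$. Hence $\norm R_2\le\theta=q\sqrt\beta$. The Hessian is $2(P-R)^\top(P-R)$, and Lemma~\ref{lem:spec} applies.

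\paragraph{Claim 2. Every optimal response has $y_o=0$ if $\xi$ is winning, and $y_o=z_L$ otherwise.}
At integer points all terms of \eqref{eq:F} except the last are nonnegative. If $t\notin\{0,1\}$, then $t(t-1)>\eta t/2$, so $F>0$. With $t=0$ the minimum of $F$ is $0$, and attaining it requires $y_o=0$.

Now let $t=1$. If $\xi$ is winning, then some core variable is not binary or $\Psi\ge1$. In both cases $F>0$, so an optimal response has $t=0$ and $y_o=0$. If $\xi$ is not winning, Lemma~\ref{lem:tree}(a) shows that all the nonnegative terms can vanish together. The minimum is then $-\eta/2$, and attaining it requires $t=1$ and $y_o=z_L$.

\medskip
Definition~\ref{def:hard} is therefore satisfied with $\tau=0$ and gap $z_L$. By Lemma~\ref{lem:tree}(c), $z_L=\Omega(\Phi(n))$.

If $\theta<1$, omit the tree, replace the first three terms of \eqref{eq:F} by $\beta t(t-1)$, and let the leader minimize $t$. The same arguments give the gap $1=\Phi(n)$.
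\end{proof}

\subsection{Approximation guarantees}
We prove the upper bounds for an arbitrary sparsity pattern. For a graph $G$ on $n$ vertices, let $S_r(v)$ be the set of vertices at distance exactly $r$ from $v$. Let $\Pi(G,\kappa)$ be the supremum of $\pi_\infty(Q)$ over real positive definite $Q$ with condition number at most $\kappa$ whose graph is a subgraph of $G$.

\begin{theorem}\label{thm:graph}
For every graph $G$ and every $\kappa>1$,
\[
\frac{(1-q)^2}{2}\,\max_v\max_{r\ge0}\,q^r\sqrt{|S_r(v)|}\ \le\ \Pi(G,\kappa)\ \le\ \kappa\,\max_v\sum_{r\ge0}q^r\sqrt{|S_r(v)|}.
\]
\end{theorem}

The terms with $q^r\sqrt n\le1$ add up to at most $1/(1-q)$, and the term $r=0$ equals $1$. So for fixed $\kappa$ the two sides differ by a factor $O(\log n)$. For matrices of fixed bandwidth, and for grids of fixed dimension, the right side is bounded independently of $n$ at every $\kappa$.

The next lemma turns these estimates into statements about the algorithm. Its first half is the argument of \citet{SV24} in the $\ell_\infty$ norm.

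\begin{lemma}\label{lem:err}
For \eqref{quad}, relaxed foresight has error at most $2\norm d_1\pi_\infty(Q)$. For each $Q$, the supremum of its error over real data with $\norm d_1=1$ equals $2\pi_\infty(Q)$.
\end{lemma}
\begin{proof}
We have $|f-\hat f|\le\norm d_1\pi_\infty(Q)$ on $X$. Apply this at $x^\dagger$ and at an optimal decision to get the upper bound.

Conversely, $V(Q)$ is a symmetric convex body. Take $w$ in its interior with $w_j$ close to $\pi_\infty(Q)$. Let $X=\{0,1\}$, and choose the linear term so that the continuous response is $(1-2x)w$. The unique integer response is $0$ for both decisions. Let $d=e_j$, and let $h$ be slightly less than $2w_j$. Then $x^\dagger=1$, and its error is $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Upper bound.} Scale $Q$ so that its spectrum lies in $[1,\kappa]$. Let $w\in V(Q)$. Taking $y=\pm e_i$ gives $|(Qw)_i|\le Q_{ii}/2\le\kappa/2$. Hence
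\begin{equation}\label{eq:green}
|w_v|\le\frac\kappa2\norm g_1,\qquad\text{where }g=Q^{-1}e_v .
\end{equation}
With $C_r$ the Chebyshev polynomial of degree $r$, put
\[
p_r(\lambda)=C_r\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/C_r\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
The denominator is $(q^r+q^{-r})/2$. So $p_r(0)=1$, and $|p_r|\le2q^r$ on $[1,\kappa]$.

The function $(1-p_r(\lambda))/\lambda$ is a polynomial of degree less than $r$. Thus $g-p_r(Q)g$ is supported at distance less than $r$ from $v$. Since $\norm g_2\le1$, the restriction of $g$ to $S_r(v)$ has $\ell_2$ norm at most $2q^r$. Its $\ell_1$ norm is then at most $2q^r\sqrt{|S_r(v)|}$. Outside the component of $v$, the vector $g$ vanishes. Sum over $r$ and apply \eqref{eq:green}.

\emph{Lower bound.} Fix $v$ and $r$ with $S_r(v)\ne\emptyset$. In a breadth-first tree rooted at $v$, keep only the paths from $v$ to $S_r(v)$. For a vertex $u$ of the resulting tree, let $N_u$ count the members of $S_r(v)$ in its subtree. Let $J$ consist of $S_r(v)$ and all vertices outside the tree. Define $Q$ by
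\[
y^\top Qy=\sum_{u}\ \sum_{j\text{ child of }u}\Big(\sqrt{N_j/N_u}\;y_u-q\,y_j\Big)^2+\sum_{u\in J}y_u^2 .
\]
Its graph is a subgraph of $G$. At each inner vertex $u$ we have $\sum_jN_j/N_u=1$, so Lemma~\ref{lem:spec} applies with $\sigma=1$.

Put $z_u=q^{r-\operatorname{dist}(v,u)}\sqrt{N_u}$ on the tree, and $z_u=0$ elsewhere. All the edge terms vanish at $z$. Therefore $Qz$ is the indicator vector of $S_r(v)$. For $w=(1-q)^2z/2$ and every integer $y$,
\[
2y^\top Qw=(1-q)^2\sum_{u\in S_r(v)}y_u\le(1-q)^2\norm y_2^2\le y^\top Qy .
\]
So $w\in V(Q)$, and $w_v$ is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
If the maximum degree is at most $k$, then $|S_r(v)|\le\min\{2\beta^r,n\}$. With $r_0=\lceil\log_\beta n\rceil$,
\[
\sum_{r\ge0}q^r\sqrt{|S_r(v)|}\le\sqrt2\sum_{r<r_0}\theta^r+\frac{\theta^{r_0}}{1-q}=O(\Phi(n)).
\]
Theorem~\ref{thm:graph} gives the upper bound in (iii), and Lemma~\ref{lem:err} then gives (ii).

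For the lower bound in (iii), take $Q=I$ if $\theta<1$. Otherwise take the largest $L$ for which the tree has at most $n$ vertices, so that $n\le2\beta^L$. Add to $T_L$ a term $\beta y_u^2$ for each remaining variable. By Lemmas~\ref{lem:spec} and~\ref{lem:tree}, the Hessian $Q$ lies in $\mathcal Q(k,\kappa)$, and two integer minimizers differ by $z_L$ at the root. Hence $\pi_\infty(Q)\ge z_L/2=\Omega(\Phi(n))$.
\end{proof}

\section{Extensions to an integer-linear follower}
In \eqref{lin} the follower maximizes the term that the leader minimizes, so $f\le\hat f$. If $x^\star$ is optimal, then $f(x^\dagger)\le\hat f(x^\dagger)\le\hat f(x^\star)$. Thus
\begin{equation}\label{eq:gap}
f(x^\dagger)-f^\star\le\hat f(x^\star)-f(x^\star),
\end{equation}
and the right side is the follower's additive integrality gap at $x^\star$.

\subsection{Limits for general constraints}
Here $m$ counts all rows of $D$, including any bounds on variables. The entries of $D$ have absolute value at most $\delta$.

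\begin{theorem}\label{thm:lin}
For \eqref{lin}, relaxed foresight has error at most $m^2(\delta\sqrt m)^{m-1}\norm d_\infty$. Conversely, fix an integer $\delta\ge2$ and $\varepsilon\in(0,1)$, and let $m$ be part of the input. Then error
\[
\big((\delta-1)\sqrt m\big)^{m-2m^\varepsilon}
\]
is $\sig$-hard to beat, even if $X$ is a full binary cube, $h=0$, $n\le m$, and $d$ is a coordinate unit vector.
\end{theorem}

The upper bound follows the argument of \citet{CGST86}. For the lower bound we need the following matrices.

\begin{lemma}\label{lem:had}
Let $s=2^\ell\ge2$, and let $\delta\ge2$ be an integer. In time polynomial in $s$ and $\log\delta$ one can construct a unimodular matrix $U$ of order $s+1$, with entries of absolute value at most $\delta$, such that the last row of $U^{-1}$ is nonnegative and has sum at least $((\delta-1)\sqrt s)^s$.
\end{lemma}
\begin{proof}
Identify $j\in\{0,\dots,s-1\}$ with the subset of $\{0,\dots,\ell-1\}$ given by its binary digits, and write $|j|$ for the size of that set. For $j<s-1$, let $i$ be its lowest missing digit. Then
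\[
j=E\cup\{0,\dots,i-1\},\qquad j+1=E\cup\{i\},
\]
for a set $E$ of digits above $i$. Put $\sigma_j=(-1)^{|E|}$, and put $\sigma_{s-1}=1$. In variables $y_0,\dots,y_s$, define the linear forms
\[
p_j=\sum_{B\supseteq j}y_B\quad(j<s),\qquad p_s=y_s,\qquad
r_j=(\delta-1)(-2)^{|j|}p_j-\sigma_jp_{j+1}\quad(j<s).
\]
Here and below, $A$ and $B$ range over subsets of $\{0,\dots,\ell-1\}$. Let the rows of $U$ be $p_0$ and the $s$ forms $p_0+\sum_{j\subseteq A}r_j$. Each of the maps
\[
y\ \mapsto\ (p_0,\dots,p_s)\ \mapsto\ (p_0,r_0,\dots,r_{s-1})\ \mapsto\ Uy
\]
is integral and triangular with diagonal entries $\pm1$. So $U$ is unimodular.

The row $p_0$ and the column of $y_s$ have entries $0,\pm1$. The coefficient of $y_B$ in row $A$ is
\[
1+(\delta-1)\sum_{j\subseteq A\cap B}(-2)^{|j|}-\nu=1+(\delta-1)(-1)^{|A\cap B|}-\nu,
\qquad \nu=\sum_{\substack{j<s-1\\ j\subseteq A,\ j+1\subseteq B}}\sigma_j .
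\]
In $\nu$, sum over $E$ with $i$ fixed. The signs cancel unless $A\cap B$ has no digit above $i$. So $\nu$ counts the digits $i\in B$ such that $\{0,\dots,i-1\}\subseteq A$ and $A\cap B$ has no digit above $i$. If three digits $i<i'<i''$ were counted, then $i'$ would lie in $A\cap B$, contradicting the condition on $i$. Hence $\nu\in\{0,1,2\}$, and the coefficient has absolute value at most $\delta$.

The solution of $Uy=\mathbf 1$ has $p_0=1$ and all $r_j=0$. It therefore has
\[
|y_s|=\prod_{j<s}(\delta-1)2^{|j|}=(\delta-1)^s2^{\ell s/2}=\big((\delta-1)\sqrt s\big)^s .
\]
The last row of $U^{-1}$ has at least this $\ell_1$ norm. Changing the signs of suitable rows of $U$ makes it nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{Upper bound.} Fix $x$. Let $\hat y$ be a continuous optimum, let $z$ be a feasible integer point, and let $\rho\le m$ be the rank of $D$. An \emph{elementary vector} of a subspace is a nonzero vector of minimal support. By conformal decomposition \citep{Roc69}, $D(\hat y-z)$ is a sum of at most $\rho$ elementary vectors of the column space of $D$, whose nonzero entries agree with it in sign.

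Fix $\rho$ independent columns of $D$. In that submatrix, the rows where an elementary vector vanishes have rank $\rho-1$. By Cramer's rule, each elementary vector is thus a positive multiple of some $Dg$, where $g$ is supported on those columns and its entries are minors of order $\rho-1$ up to sign. Hadamard's inequality gives $\norm g_1\le m(\delta\sqrt m)^{m-1}$.

Write $D(\hat y-z)=\sum_i\mu_iDg^i$ accordingly, and put $z'=z+\sum_i\lfloor\mu_i\rfloor g^i$. Each entry of $Dz'$ lies between those of $Dz$ and $D\hat y$, so $z'$ is feasible. The relaxation is bounded, so $d$ lies in the row space of $D$. Therefore
\[
d^\top(\hat y-z')=\sum_i(\mu_i-\lfloor\mu_i\rfloor)\,d^\top g^i\le m^2(\delta\sqrt m)^{m-1}\norm d_\infty .
\]
Now apply \eqref{eq:gap}.

\emph{Lower bound.} The leader chooses $x=\xi$. The follower has binary variables $v$ and $t$. For each clause of $\varphi$, it has the constraint that $t$ is at most the sum of the three literals. Let these constraints and the bounds make up $m_0-1$ rows. Choose a power of two $s\ge m_0^{1/\varepsilon}$ of polynomial size, and take $U$ from Lemma~\ref{lem:had}. Add variables $y\in\Z^{s+1}$ and the rows $Uy\le t\mathbf 1$. The follower maximizes $y_s$. Then $n\le m=s+m_0$ and $m_0\le m^\varepsilon$.

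Let $K$ be the sum of the last row of $U^{-1}$. That row is nonnegative, so $y_s\le tK$. Equality holds at the integer point $tU^{-1}\mathbf 1$. The follower can always take $t=0$, and can take $t=1$ exactly when $\xi$ is not winning. So $f(x)=0$ if $\xi$ is winning, and $f(x)=K$ otherwise.

Finally, $(s/m)^{s/2}\ge e^{-m_0/2}\ge((\delta-1)\sqrt m)^{-m_0}$, because $m\ge3$. Hence
\[
K\ge\big((\delta-1)\sqrt m\big)^{s}(s/m)^{s/2}\ge\big((\delta-1)\sqrt m\big)^{m-2m_0}.\qedhere
\]
\end{proof}

\begin{remark}
\citet{SV24} also prove the guarantee $2n\Delta\norm d_1$, where $\Delta$ is the largest absolute value of a subdeterminant of $D$. In the instances above, $\Delta\le(\delta\sqrt m)^m$ and $\log K\ge(1-o(1))\,m\log(\delta\sqrt m)$. So for any constants $a>0$ and $\varepsilon'\in(0,1)$, we have $K>n^a\Delta^{1-\varepsilon'}$ once $s$ is large. Error $n^a\Delta^{1-\varepsilon'}\norm d_1$ is therefore $\sig$-hard to beat. We do not decide whether the factor $n$ in their guarantee is needed.
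\end{remark}

\subsection{Limits for knapsack constraints}
In \emph{knapsack interdiction}, the leader's binary vector $x$ contains a subvector $x'$ that marks the forbidden items. The follower solves
\begin{equation}\tag{Knap}\label{knap}
\max\{d^\top y:\ Wy\le b,\ 0\le y\le\mathbf 1-x',\ y\in\Z^n\},
\end{equation}
where $W$, $b$ and $d$ are nonnegative. In this subsection $m$ counts only the rows of $W$. The leader may have arbitrary linear constraints.

\begin{theorem}\label{thm:pack}
For \eqref{knap}, relaxed foresight has error at most $m\norm d_\infty$. Assume the Unique Games Conjecture, fix $\varepsilon\in(0,1)$, and let $m$ be part of the input. Then error $(1-\varepsilon)m$ is $\sig$-hard to beat, even if $h=0$ and $d=\mathbf 1$.
\end{theorem}

A \emph{unique game} is a bipartite graph with a permutation of a common label set on each edge. Its value is the largest fraction of edges whose permutations are respected by a labelling of the vertices. We use the conjecture of \citet{Kho02} in the form stated by \citet{Sve13}. For each $\zeta>0$, it gives a polynomial-time reduction from 3-SAT to games on regular bipartite graphs with a constant number of labels. Satisfiable formulas give value at least $1-\zeta$, and the others give value at most $\zeta$. A proof has been announced \citep{OAI26}, but we keep the statement as a hypothesis.

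For a digraph $G$, write $|G|$ for its number of vertices and $a(G)$ for the largest size of a vertex set that induces no directed cycle.

\begin{proposition}[{\citealp[Section 4.1, Lemmas 4.3 and 4.4]{Sve13}}]\label{prop:sve}
For each $\varepsilon>0$ there are $\zeta>0$ and an integer $s$ with the following property. For any fixed number of labels, a unique game on a regular bipartite graph can be turned in polynomial time into a digraph $G$ such that:
\begin{enumerate}
\item[(a)] If the value is at least $1-\zeta$, then $a(G)\ge(1-\varepsilon)|G|$. If it is at most $\zeta$, then $a(G)\le\varepsilon|G|$.
\item[(b)] A vertex of $G$ consists of a left vertex of the game, a sequence of $s$ of its neighbours, and an element of a set of constant size. Two vertices are joined by an arc only if their sequences have a common member.
\end{enumerate}
\end{proposition}

The matrix $W$ must be written down before the leader moves. For this reason we need the digraphs to have bounded degree.

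\begin{lemma}\label{lem:deg}
Assume the Unique Games Conjecture. For each $\varepsilon>0$ there are a constant $k$ and a polynomial-time map from 3-CNF formulas to digraphs $G$ of out-degree at most $k$, such that $a(G)\ge(1-\varepsilon)|G|$ for satisfiable formulas and $a(G)\le\varepsilon|G|$ for the others.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:sve}(b), it suffices to make the game regular of constant degree. We use the standard expander replacement; see \citet{MR10}. Take $\zeta$ from the proposition, and apply the conjecture with $\zeta/2$.

For a large even constant $\nu$, and every large enough number of vertices, one can construct in polynomial time a $\nu$-regular graph whose nontrivial eigenvalues have absolute value at most $\nu\zeta/4$ \citep{Alo21}. Replacing every vertex on one side of a game by the same number of twins preserves the value. So we may assume that all degrees are large enough.

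Replace each right vertex $w$ by $\deg(w)$ copies. Identify both these copies and the edges at $w$ with the vertices of such an expander. Replace an edge $(v,w)$ by $\nu$ edges, carrying the same permutation, from $v$ to the copies adjacent to that edge in the expander. The value does not decrease.

Conversely, fix a labelling of the new game. Let $\sigma_i$ be the fraction of old edges at $w$ that label $i$ would satisfy, and let $\tau_i$ be the fraction of copies labelled $i$. By the expander mixing lemma, the satisfied fraction of the new edges at these copies is at most
\[
\sum_i\Big(\sigma_i\tau_i+\frac\zeta4\sqrt{\sigma_i\tau_i}\Big)\le\max_i\sigma_i+\frac\zeta4 .
\]
So the value increases by at most $\zeta/4$.

Repeat the replacement on the left side. The left degrees become $\nu$ and the right degrees $\nu^2$. Replacing each right vertex by $\nu$ twins now gives a $\nu^2$-regular game. Its value is at least $1-\zeta$ or at most $\zeta$, as required.
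\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
A vertex of the follower's relaxation has at most $m$ fractional coordinates. Rounding them down preserves feasibility, so \eqref{eq:gap} gives the upper bound. For the lower bound we obtain the gap $(1-3\varepsilon)m$ for arbitrarily small rational $\varepsilon$, which suffices.

\paragraph{The digraphs.}
Let $G_\xi$ be the digraph that Lemma~\ref{lem:deg} assigns to $\varphi(\xi,\cdot)$. Let $N$ be a polynomial bound on $|G_\xi|$ that holds for all $\xi$, and put $m=\lceil N/\varepsilon\rceil$. Form $H_\xi$ on $[m]=\{1,\dots,m\}$ from as many disjoint copies of $G_\xi$ as fit. Leave the remaining vertices, fewer than $\varepsilon m$, isolated. Then $a(H_\xi)\le2\varepsilon m$ if $\xi$ is winning, and $a(H_\xi)\ge(1-\varepsilon)m$ otherwise.

\paragraph{Defining the instance.}
There is one row for each $v\in[m]$, with capacity $M=2^{m+1}$. There is an item of profit $1$ for each triple $(v,\ell,S)$ with $v,\ell\in[m]$, $S\subseteq[m]\setminus\{v\}$ and $|S|\le k$. Its weight is
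\[
M-2^\ell+1\ \text{ in row }v,\qquad 2^\ell\ \text{ in each row of }S,\qquad 0\ \text{ elsewhere}.
\]
There are polynomially many items, and they do not depend on $\xi$.

The item $(v,\ell,S)$ is to be available exactly when $S$ is the set of out-neighbours of $v$ in $H_\xi$. In particular, a vertex with a loop has no available item. The resulting vector $x'$ is computable from $\xi$ in polynomial time, so we can construct a Boolean circuit of polynomial size for it. The leader has a binary variable for each input and gate of this circuit, and linear inequalities enforce the gates. The feasible decisions then correspond exactly to the assignments $\xi$.

\paragraph{Claim. The follower's optimal value is $a(H_\xi)$.}
Two items with the same first entry $v$ weigh at least $2(M-2^m+1)>M$ in row $v$. So a feasible packing selects distinct vertices $v$, each with a level $\ell_v$. If $u\to v$ is an arc between selected vertices, row $v$ gives
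\[
M-2^{\ell_v}+1+2^{\ell_u}\le M .
\]
Hence $\ell_u<\ell_v$, and the selected vertices induce no cycle.

Conversely, number an acyclic vertex set $1,2,\dots$ in topological order, and use these numbers as levels. The row of a selected vertex $v$ has load at most $M-2^{\ell_v}+1+\sum_{1\le\ell<\ell_v}2^\ell<M$. Any other row has load at most $\sum_{\ell=1}^m2^\ell<M$. This proves the claim.

\medskip
Definition~\ref{def:hard} is thus satisfied with $\tau=2\varepsilon m$ and gap $(1-3\varepsilon)m$.
\end{proof}

\begin{remark}
Applied to a single digraph, the claim also gives a single-level statement. Under the Unique Games Conjecture, for each fixed $\varepsilon\in(0,1/2)$, it is $NP$-hard to tell whether a unit-profit knapsack problem with $m$ rows has optimum at least $(1-\varepsilon)m$ or at most $\varepsilon m$. Here too $m$ is part of the input.
\end{remark}

\begin{thebibliography}{99}\small
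\bibitem[Aliev et al.(2026)]{AAJO26} I. Aliev, G. Averkov, W. Jones and T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
\bibitem[Alon(2021)]{Alo21} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica} 41, 2021.
\bibitem[Alon and V\~u(1997)]{AV97} N. Alon and V. H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 1997.
\bibitem[Berndt et al.(2021)]{BJL21} S. Berndt, K. Jansen and A. Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. \emph{SOFSEM}, 2021.
\bibitem[Berndt et al.(2024)]{BMS24} S. Berndt, M. Mnich and T. Stamm. New support size bounds and proximity bounds for integer linear programming. \emph{SOFSEM}, 2024.
\bibitem[Caprara et al.(2014)]{CCLW14} A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. \emph{SIAM J. Optim.} 24, 2014.
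\bibitem[Caprara et al.(2016)]{CCLW16} A. Caprara, M. Carvalho, A. Lodi and G. J. Woeginger. Bilevel knapsack with interdiction constraints. \emph{INFORMS J. Comput.} 28, 2016.
\bibitem[Chen et al.(2022)]{CWZ22} L. Chen, X. Wu and G. Zhang. Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106, 2022.
\bibitem[Cook et al.(1986)]{CGST86} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.} 34, 1986.
\bibitem[Demko et al.(1984)]{DMS84} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 1984.
\bibitem[Doron-Arad et al.(2024)]{DKM24} I. Doron-Arad, A. Kulik and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.
\bibitem[Eisenbrand and Weismantel(2018)]{EW18} F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{SODA}, 2018.
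\bibitem[Fig\`a-Talamanca and Picardello(1983)]{FP83} A. Fig\`a-Talamanca and M. A. Picardello. \emph{Harmonic Analysis on Free Groups}. Marcel Dekker, 1983.
\bibitem[Finch(2026)]{Fin26} S. Finch. Small matrices with large inverses: unimodular $4\times4$ cases. arXiv:2607.07688, 2026.
\bibitem[Frieze and Clarke(1984)]{FC84} A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: worst-case and probabilistic analyses. \emph{European J. Oper. Res.} 15, 1984.
\bibitem[Granot and Skorin-Kapov(1990)]{GS90} F. Granot and J. Skorin-Kapov. Some proximity and sensitivity results in quadratic integer programming. \emph{Math. Program.} 47, 1990.
\bibitem[H{\aa}stad(1994)]{Has94} J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem[Hochbaum and Shanthikumar(1990)]{HS90} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37, 1990.
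\bibitem[Khot(2002)]{Kho02} S. Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.
\bibitem[Khot and Regev(2008)]{KR08} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem[Kuhlmann and Xu(2026)]{KX26} S. Kuhlmann and L. Xu. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.
\bibitem[Lee et al.(2020)]{LPSX20} J. Lee, J. Paat, I. Stallknecht and L. Xu. Improving proximity bounds using sparsity. \emph{ISCO}, 2020.
\bibitem[Moshkovitz and Raz(2010)]{MR10} D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. \emph{J. ACM} 57, 2010.
\bibitem[OpenAI(2026)]{OAI26} OpenAI. The Unique Games theorem. Preprint, github.com/openai/math, September 2026.
\bibitem[Rockafellar(1969)]{Roc69} R. T. Rockafellar. The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and its Applications}. University of North Carolina Press, 1969.
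\bibitem[Sankaranarayanan(2024)]{San24} S. Sankaranarayanan. Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119, 2024.
\bibitem[Sankaranarayanan and Vatsalya(2024)]{SV24} S. Sankaranarayanan and V. S. Vatsalya. Proximity-based approximation algorithms for integer bilevel programs. arXiv:2412.15940, 2024.
\bibitem[Stockmeyer(1976)]{Sto76} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 1976.
\bibitem[Sugishita and Carvalho(2026)]{SC26} N. Sugishita and M. Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369, 2026.
\bibitem[Svensson(2013)]{Sve13} O. Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory Comput.} 9, 2013. Numbering as in arXiv:1206.3408.
\bibitem[Weninger(2026)]{Wen26} N. Weninger. A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877, 2026.
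\bibitem[Wrathall(1976)]{Wra76} C. Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 1976.
\end{thebibliography}
\end{document}
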